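# Finding Dense Subgraphs without Enumerating the Top Eigenspace

Claude

*Autonomous unpublished manuscript*

## Abstract

The Densest-$k$-Subgraph (DkS) problem asks for $k$ vertices of a graph that span as many edges as possible. The Spannogram algorithm of Papailiopoulos, Mitliagkas, Dimakis and Caramanis reaches average degree $\delta_{OPT}-\lambda_{d+1}-|\lambda_n|$ in time $O(n^{d+1})$, where the $\lambda_i$ are the adjacency eigenvalues. We separate the eigenvalue index $d$ from the running time. Writing $\lambda^+=\max\{\lambda,0\}$, we give one polynomial-time algorithm that reaches $(\delta_{OPT}-\lambda_{d+1}^+)/(4\sqrt d)$ for all $d$ at once. It is an $O(\sqrt r)$-approximation, where $r$ is the number of eigenvalues above $\delta_{OPT}/2$. In time $n^{O(t)}$, the factor $\sqrt d$ drops to about $\sqrt{d/t}$ for $t\le d$.

The same analysis gives a fixed-parameter scheme in $d$ whose error does not involve $\lambda_n$. We also prove that the exponent $1/2$ is optimal for the standard semidefinite relaxation of DkS.

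## 1 Introduction

Let $G$ be a simple graph on $n$ vertices with adjacency matrix $A$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The *density* of a vertex set is the average degree of the subgraph it induces. In *Densest $k$-Subgraph* (DkS) we look for a $k$-set of the largest density, which we denote by $\delta_{OPT}$.

Worst-case guarantees for DkS are weak. Bhaskara *et al.* [BCC+10] achieve ratio $n^{1/4+\epsilon}$ in time $n^{O(1/\epsilon)}$, and the Exponential Time Hypothesis rules out ratio $n^{1/(\log\log n)^c}$ for some constant $c$ [Man17]. This motivates bounds that adapt to the input. The main theorem of Papailiopoulos *et al.* [PMDC] finds, in time $O(n^{d+1})$, a $k$-set of density at least

$$\delta_{OPT}-\lambda_{d+1}-|\lambda_n|. \tag{1}$$

This bound is informative only once $d$ passes every eigenvalue larger than $\delta_{OPT}$, and each such eigenvalue costs a factor of $n$ in time.

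**Our Contributions.** We show that large eigenvalues can instead be paid for in the approximation ratio, at a square-root rate. Our algorithms are deterministic. Below, $\delta$ is the density found and $C$ is an absolute constant.

| Time | Guarantee |
|---|---|
| $\mathrm{poly}(n)$ | $\delta+1\ge(\delta_{OPT}-\lambda_{d+1}^+)/\sqrt{2d}$, for all $d$ |
| $n^{O(t)}$ | $\delta+1\ge(\delta_{OPT}-\lambda_{d+1}^+)\big/\big(1+C\sqrt{(d/t)\log(2+d/t)}\big)$, for all $d$ |
| $(C\sqrt d/\epsilon)^{d/2}\,\mathrm{poly}(n)$ | $\delta+1\ge(1-\epsilon)\delta_{OPT}-\lambda_{d+1}^+-\epsilon$, for a given $d$ |

The first two rows are our main result. They come from an algorithm that is not told $d$. If $r$ eigenvalues exceed $\delta_{OPT}/2$, the first row gives ratio $O(\sqrt r)$, which beats $n^{1/4}$ whenever $r=o(\sqrt n)$. For example, if $\lambda_i\le\lambda_1i^{-\alpha}$ for a fixed $\alpha>0$, the ratio is $O((\lambda_1/\delta_{OPT})^{1/(2\alpha)})$.

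The third row keeps the additive form of (1). For fixed $\epsilon$, it runs in polynomial time up to $d=O(\log n/\log\log n)$.

**A matching integrality gap.** The first row also bounds the gap of the semidefinite relaxation of Feige and Seltser [FS97]. We construct graphs on which that relaxation loses a factor $d^{1/2-o(1)}$. This is a lower bound for the relaxation only. We do not know whether another polynomial-time algorithm achieves a smaller exponent.

**Related work.**

*Low-rank enumeration:* The conference version [PMDC14] of [PMDC] uses a bilinear relaxation, and runs in nearly linear time under further spectral assumptions. Related enumerations appear in [ALSV13, SLS+26]. Quadratic programs that are non-concave in only $d$ directions can be approximated by gridding those directions [Vav92, DP26]. Anderson *et al.* [AHRS25] maximize a form of norm at most one over $\{\pm1\}^n$ to error $O(\epsilon n)$ in time $(1/\epsilon)^{O(d)}\mathrm{poly}(n)$, where $d$ counts the eigenvalues of size at least $\epsilon$.

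All of these methods are exponential in $d$. Our third row uses the same gridding, which is also what removes $\lambda_n$. A grid on the top eigenspace, however, has a size that depends on $\lambda_1/\delta_{OPT}$. Our contribution there is a different rank-$d$ matrix, whose grid size depends only on $d$ and $\epsilon$.

*Rounding by conditioning:* Barak, Raghavendra and Steurer [BRS11] and Guruswami and Sinop [GS11] round semidefinite hierarchies by conditioning, with a number of levels at least linear in the number of large eigenvalues. We borrow this technique, and Lemma 2 is in the spirit of their spectral estimates. Our bounds remain meaningful with far fewer levels than large eigenvalues. They rely on the entries of $A$ being nonnegative, a property exploited in other ways in [BCC+10, BKS14].

*Other tools:* Lemma 1 is pipage rounding [AS04] applied to the diagonally loaded objective of [LSK24]. Our gap instance starts from the rank-one problem of communication complexity [SS24, GHR25] and uses a standard sampling argument for approximate rank (cf. [LS09]).

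## 2 Proposed Algorithm

Throughout, $G$ has at least one edge, $2\le k<n$, and $1\le d<n$. A $k$-set with indicator vector $y$ has density $y^TAy/k$. Define

$$K=\{x\in[0,1]^n:\mathbf 1^Tx=k\},\qquad \operatorname{top}(u)=\max_{x\in K}u^Tx.$$

Thus $\operatorname{top}(u)$ is the sum of the $k$ largest entries of $u$. As is customary, we treat convex programs and eigendecompositions as solved exactly.

**Step 1:** *Solve a level-$t$ relaxation.*

Fix an integer $t\ge1$. A *conjunction* is a product of at most $t$ factors of the form $y_i$ or $1-y_i$; the empty product is allowed. We maximize $\tilde{\mathbb E}[y^TAy]$ over linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $t+2$, taken modulo $y_i^2=y_i$, subject to

$$\tilde{\mathbb E}[1]=1,\qquad \tilde{\mathbb E}[m\,\ell^2]\ge0,\qquad \tilde{\mathbb E}[f\cdot(\mathbf 1^Ty-k)]=0. \tag{2}$$

Here $m$ ranges over conjunctions, $\ell$ over affine functions, and $f$ over polynomials of degree at most $t+1$. This is a semidefinite program of size $n^{O(t)}$. Its value is at least $k\delta_{OPT}$, because evaluation at an optimal set is feasible.

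**Step 2:** *Form fractional candidates.*

For each conjunction with $\tilde{\mathbb E}[m]>0$, let $z^m=\tilde{\mathbb E}[my]/\tilde{\mathbb E}[m]$. Taking $\ell=y_i$, $\ell=1-y_i$ and $f=m$ in (2) shows that $z^m\in K$. Let $s^m$ be the indicator of the $k$ largest entries of $Az^m$. The candidates are $z^m$ and $(z^m+s^m)/2$.

**Step 3:** *Round the candidates and compare them on $A$.*

---
**Algorithm 1** Dense subgraph from conditional means

1. **Input:** $A$, $k$, $t$.
2. Solve the level-$t$ relaxation.
3. Round every $z^m$ and every $(z^m+s^m)/2$ to a $k$-set by Lemma 1.
4. Add one $k$-set that spans at least $\lfloor k/2\rfloor$ edges, or all edges if $G$ has fewer.
5. **Output:** the densest of these sets, and its density $\delta_t$.

---

## 3 Approximation Guarantees

We now state the results. Section 4 proves the level-1 bound, and the Appendix contains the remaining proofs. Let

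$$\varphi(u)=\begin{cases}u,&0<u\le1,\\ \sqrt u\,\big(1+\sqrt{\ln u}\big),&u>1.\end{cases}$$

**Theorem 1.** *Algorithm 1 runs in time $n^{O(t)}$. Simultaneously for every $d$, its output satisfies*

$$\delta_t+1\ \ge\ \frac{\delta_{OPT}-\lambda_{d+1}^+}{\min\{\sqrt{2d},\ 1+4\varphi(d/t)\}}.$$

**Corollary 1.** *For every $d$, $\delta_1\ge(\delta_{OPT}-\lambda_{d+1}^+)/(4\sqrt d)$. In particular, DkS has a polynomial-time $8\sqrt r$-approximation, where $r=|\{i:\lambda_i>\delta_{OPT}/2\}|$.*

*Proof.* The set in line 4 is either optimal or has density at least $2\lfloor k/2\rfloor/k\ge2/3$. In the latter case $\delta_1+1\le\frac52\delta_1$, and $\frac52\sqrt2<4$. For the second claim take $d=r$. This is allowed because $\lambda_1\ge\delta_{OPT}>0>\lambda_n$. ∎

If $d$ is small enough to enumerate, the multiplicative loss can be made arbitrarily small.

**Theorem 2.** *Given $d$ and $\epsilon\in(0,1]$, one can find in time $(C\sqrt d/\epsilon)^{d/2}\,\mathrm{poly}(n)$ a $k$-set of density at least*

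$$\delta_{OPT}-\lambda_{d+1}^+-1-\epsilon(\delta_{OPT}+1)+k/n.$$

Since $\delta_{OPT}+1\le k$, the choice $\epsilon=1/n$ gives error at most $\lambda_{d+1}^++1$. Every graph with an edge has $|\lambda_n|\ge1$. So when $\lambda_{d+1}\ge0$ this implies (1), in time $n^{d/2+O(1)}$ for fixed $d$.

The Feige–Seltser relaxation, in the form given in [BCC+10], has feasible set

$$\mathcal X=\Big\{X\succeq0:\ \operatorname{tr}X=k,\ \ \sum_jX_{ij}=kX_{ii},\ \ 0\le X_{ij}\le X_{ii}\ \text{ for all } i,j\Big\}$$

and value $\delta_{SDP}=\max_{X\in\mathcal X}\langle A,X\rangle/k$.

**Theorem 3.** *Every instance satisfies $\delta_{SDP}\le\lambda_{d+1}^++\sqrt{2d}\,(\delta_{OPT}+1)$ for all $d$. There is a sequence of triples $(G,k,d)$ with $d\to\infty$ and*

$$\delta_{SDP}\ \ge\ d^{1/2-o(1)}\,\big(\delta_{OPT}+1+\lambda_{d+1}^+\big).$$

## 4 Finding a Dense Candidate

We begin with rounding, then treat one level, where the main idea is easiest to see. Fix $d$ and put

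$$\lambda=\lambda_{d+1}^+,\qquad M=A-\lambda I.$$

Then $M\preceq A$, and $M$ has at most $d$ positive eigenvalues. For a symmetric matrix $B$, we write $B_+$ for the matrix obtained by setting its negative eigenvalues to zero.

**Rounding.** Passing from $K$ to a set costs at most one in density.

**Lemma 1.** *Given $x\in K$, one can find in polynomial time a $k$-set whose density $\delta$ satisfies $k(\delta+1)\ge x^TAx+\|x\|^2$.*

*Proof.* A non-integral $x\in K$ has two fractional coordinates $i,j$. Along $e_i-e_j$, the function $x^T(A+I)x$ has leading coefficient $2-2A_{ij}\ge0$. So it does not decrease at one endpoint of the feasible segment. Moving there makes another coordinate integral. After at most $n$ moves we reach an indicator vector, where the function equals $k(\delta+1)$. ∎

For $u,v\in K$, nonnegativity of $A$ gives $\big(\frac{u+v}2\big)^TA\big(\frac{u+v}2\big)\ge\frac12u^TAv$. Hence every $z^m$ satisfies

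$$(z^m)^TAz^m\le k(\delta_t+1),\qquad \operatorname{top}(Az^m)\le2k(\delta_t+1). \tag{3}$$

By the same argument, every vector of $K$ satisfies (3) with $\delta_{OPT}$ in place of $\delta_t$.

**Using the spectrum.** The eigenvalues enter through the following estimate.

**Lemma 2.** *For every matrix $R$ with $n$ rows,*

$$\operatorname{tr}\big[(R^TMR)_+\big]\le\min\big\{\sqrt d\,\|R^TAR\|_F,\ \ d\,\lambda_{\max}^+(R^TAR)\big\}.$$

*Proof.* The matrix $R^TMR$ has at most $d$ positive eigenvalues, since $R$ maps any subspace on which it is positive definite injectively to one on which $M$ is. As $R^TMR\preceq R^TAR$, each of these eigenvalues is at most the corresponding eigenvalue of $R^TAR$. Bound their sum by Cauchy–Schwarz, or by $d$ times the largest term. ∎

**Level-1 case.** Let $X\in\mathcal X$ have diagonal $x$. For $x_i>0$, let $x^i=Xe_i/x_i$; the other columns of $X$ vanish. The constraints give $x^i\in K$. Also $x\in K$, because

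$$k^2x_i^2=(e_i^TX\mathbf 1)^2\le X_{ii}\cdot\mathbf 1^TX\mathbf 1=k^2x_i.$$

**Lemma 3.** *Suppose that $x^TAx\le U$, and that $\operatorname{top}(Ax^i)\le2U$ whenever $x_i>0$. Then*

$$\langle A,X\rangle-k\lambda\ \le\ \operatorname{tr}\big[(X^{1/2}MX^{1/2})_+\big]\ \le\ \sqrt{2d}\,U.$$

*Proof.* The left side equals $\operatorname{tr}(X^{1/2}MX^{1/2})$, which gives the first inequality. For the second, expand over the support of $x$:

$$\|X^{1/2}AX^{1/2}\|_F^2=\operatorname{tr}(AXAX)=\sum_{i,j}A_{ij}x_ix_j\,(x^j)^TAx^i.$$

The weights $A_{ij}x_ix_j$ are nonnegative and sum to at most $U$. Each factor $(x^j)^TAx^i$ is at most $2U$. So the sum is at most $2U^2$. Apply Lemma 2 with $R=X^{1/2}$. ∎

Now let $X=\tilde{\mathbb E}[yy^T]$ come from Algorithm 1. It lies in $\mathcal X$ by (2); in particular, $X_{ij}=\tilde{\mathbb E}[y_jy_i^2]\ge0$ and $X_{ii}-X_{ij}=\tilde{\mathbb E}[(1-y_j)y_i^2]\ge0$. The vectors $x$ and $x^i$ are the $z^m$ for $m=1$ and $m=y_i$. By (3), Lemma 3 applies with $U=k(\delta_t+1)$, so

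$$\delta_{OPT}-\lambda\le\sqrt{2d}\,(\delta_t+1).$$

This is the first bound of Theorem 1. Applying Lemma 3 to an arbitrary $X\in\mathcal X$ with $U=k(\delta_{OPT}+1)$ proves the upper bound of Theorem 3.

**General level-$t$ case.** Conditioning on $t$ sampled vertices splits $X$ into a part explained by the conditional means and a residual. The first inequality of (3) controls the explained part. The second, together with the variance of the sample, controls the residual. Appendix A.1 gives the details.

**Remark 1.** The proof of Theorem 1 also works for $M=A-D$, where $D$ is any nonnegative diagonal matrix such that $A-D$ has at most $d$ positive eigenvalues. The error $\lambda_{d+1}^+$ then becomes the average of the $k$ largest diagonal entries of $D$. The algorithm does not need to know $D$.

## A Appendix

### A.1 The level-$t$ guarantee

We prove the second bound of Theorem 1. Set

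$$x=\tilde{\mathbb E}[y],\qquad X=\tilde{\mathbb E}[yy^T],\qquad V=2k(\delta_t+1),$$

$$w=Ax+\frac Vk\mathbf 1,\qquad N=\frac{2V}t\operatorname{diag}(x_j/w_j).$$

**Lemma 4.** *There is a random vector $z$, taking values among the $z^m$, such that $Z=\mathbb E[zz^T]$ and $H=X-Z$ satisfy*

$$0\preceq H\preceq N,\qquad \begin{pmatrix}Z&H\\H&N\end{pmatrix}\succeq0.$$

*Proof.* Let $p=w/(2V)$. Its entries are positive, and $\operatorname{top}(p)\le1$ by (3). Let $T$ index its $k$ largest entries, and let $\theta$ be the smallest of them. Comparing coefficients gives

$$1+\theta(\mathbf 1^Ty-k)=\sum_jp_jy_j+\big(1-\operatorname{top}(p)\big)+\sum_{j\in T}(p_j-\theta)(1-y_j)+\sum_{j\notin T}(\theta-p_j)y_j. \tag{4}$$

Index the summands on the right by *outcomes* $o$, and call them $\pi_o(y)$. Each is a nonnegative multiple of $1$, $y_j$ or $1-y_j$. Put $g_o=e_j/p_j$ for the summand $p_jy_j$ of the first sum, and $g_o=0$ for all other outcomes. Then

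$$\sum_o\pi_og_o=y,\qquad \sum_o\pi_og_og_o^T=\operatorname{diag}(y_j/p_j). \tag{5}$$

For $\omega=(o_1,\dots,o_t)$, let $\pi_\omega=\prod_i\pi_{o_i}$ and $\hat y=\frac1t\sum_ig_{o_i}$. For a function $F(\omega,y)$ of degree at most two in $y$, define

$$\mathbb E[F]=\sum_\omega\tilde{\mathbb E}\big[\pi_\omega(y)F(\omega,y)\big].$$

Each $\pi_\omega$ is a nonnegative multiple of a conjunction. Hence $\mathbb E[F^2]\ge0$ whenever $F$ is affine in $y$.

By (4) and the last constraint in (2), any outcome on which $F$ does not depend can be summed out. In particular, the numbers $\tilde{\mathbb E}[\pi_\omega]$ form a probability distribution. Sequences of probability zero contribute nothing, since their moment matrix $\tilde{\mathbb E}[\pi_\omega(1,y)(1,y)^T]$ is positive semidefinite with zero diagonal.

Using (5), we get

$$\mathbb E[yy^T]=\mathbb E[y\hat y^T]=X,\qquad \mathbb E[\hat y\hat y^T]=(1-1/t)X+N.$$

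So $\xi=\hat y-y$ satisfies $\mathbb E[\xi\xi^T]=N-X/t\preceq N$.

Let $z=z(\omega)=\tilde{\mathbb E}[\pi_\omega y]/\tilde{\mathbb E}[\pi_\omega]$, which is one of the $z^m$. By definition, $\mathbb E[(y-z)F]=0$ for every $F$ that depends only on $\omega$. This gives

$$\begin{aligned}
\mathbb E[(y-z)(y-z)^T]&=X-Z=H,\\
\mathbb E[\xi\xi^T]&=\mathbb E[(\hat y-z)(\hat y-z)^T]+H,\\
\mathbb E[z\xi^T]&=\mathbb E[y\hat y^T]-\mathbb E[zz^T]=H.
\end{aligned}$$

The first two identities give $0\preceq H\preceq N$. The second-moment matrix of $(z,\xi)$ is positive semidefinite, and it remains so when its lower right block is increased to $N$. ∎

Since $X=Z+H$ with $Z,H\succeq0$, both matrices vanish on every row with $x_j=0$, and $z_j=0$ there. From now on we restrict all matrices to the support of $x$. Then $N$ is invertible, and a Schur complement gives

$$HN^{-1}H\preceq Z. \tag{6}$$

A few entries of $Az$ may be very large. To avoid them, we count each edge only at its lighter endpoint. Order the vertices by nondecreasing $x_j$. Let $L_{ji}=A_{ji}$ if $i$ comes after $j$, and $L_{ji}=0$ otherwise, so that $A=L+L^T$.

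**Lemma 5.** *Every value of $z$ satisfies $z^TL^TNLz\le4V^2/t$.*

*Proof.* Let $u=Lz$, so $0\le u\le Az$. Since $z_i\le1$, and $x_j\le x_i$ whenever $L_{ji}\ne0$,

$$x_ju_j\le\sum_iL_{ji}x_i\le w_j.$$

Let $T$ index the $k$ largest entries of $Az$. By (3),

$$\sum_{j\in T}x_ju_j^2/w_j\le\sum_{j\in T}u_j\le V.$$

For $j\notin T$ we have $u_j\le V/k\le w_j$, so

$$\sum_{j\notin T}x_ju_j^2/w_j\le\frac Vk\sum_jx_j=V.$$

Add the two bounds and multiply by $2V/t$. ∎

**Lemma 6.** $\langle M,H\rangle\le2V\varphi(d/t)$.

*Proof.* Write $\bar B=N^{1/2}BN^{1/2}$ for $B\in\{A,M,L\}$, and let $\hat H=N^{-1/2}HN^{-1/2}$. By Lemma 4, $0\preceq\hat H\preceq I$. By (6) and Lemma 5,

$$\|\bar L\hat H\|_F^2=\operatorname{tr}(NLHN^{-1}HL^T)\le\operatorname{tr}(NLZL^T)\le4V^2/t. \tag{7}$$

Summing the inequality $2v_iv_j\le v_i^2x_j/x_i+v_j^2x_i/x_j$ over the edges shows that $A\preceq\operatorname{diag}((Ax)_j/x_j)$. Therefore $\bar A\preceq(2V/t)I$.

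Let $\Pi_s$ project onto the eigenvectors of $\hat H$ with eigenvalue greater than $s$. Then

$$\hat H=\int_0^1\Pi_s\,ds,\qquad \hat H^2=\int_0^12s\,\Pi_s\,ds.$$

Put $\psi(s)=\|\bar L\Pi_s\|_F$. Inequality (7) says that $\int_0^12s\,\psi(s)^2\,ds\le4V^2/t$. Also $\|\Pi_s\bar A\Pi_s\|_F\le2\psi(s)$. Lemma 2, with $R=N^{1/2}\Pi_s$ padded by zero rows, gives

$$\langle M,H\rangle=\int_0^1\operatorname{tr}(\Pi_s\bar M\Pi_s)\,ds\le\int_0^1\min\Big\{\frac{2Vd}t,\ 2\sqrt d\,\psi(s)\Big\}\,ds.$$

If $d\le t$, the first term of the minimum suffices. Otherwise, split the integral at $s_0=\sqrt{t/d}$. The part below $s_0$ is at most $2V\sqrt{d/t}$. By Cauchy–Schwarz, the part above $s_0$ is at most

$$2\sqrt d\,\Big(\frac{4V^2}t\Big)^{1/2}\Big(\int_{s_0}^1\frac{ds}{2s}\Big)^{1/2}=2V\sqrt{\frac dt\ln\frac dt}.\qquad∎$$

Finally, $\langle M,Z\rangle\le\mathbb E[z^TAz]\le V/2$ by (3). Hence

$$k(\delta_{OPT}-\lambda)\le\langle M,X\rangle=\langle M,Z\rangle+\langle M,H\rangle\le k(\delta_t+1)\big(1+4\varphi(d/t)\big).$$

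There are $n^{O(t)}$ candidates, so this completes the proof of Theorem 1. ∎

### A.2 The fixed-parameter scheme

Let $U=k(\delta_{OPT}+1)$. Dualizing Lemma 3 gives a matrix of rank at most $d$ that dominates $M$ and is small on every $k$-set. It takes the place of the spectral truncation of $A$.

**Lemma 7.** *One can compute in polynomial time a matrix $R\in\mathbb R^{d\times n}$ and a number $0<\beta\le2\sqrt d\,U$ such that $M\preceq R^TR$, and $\|Ry\|^2\le\beta$ for the indicator $y$ of every $k$-set.*

*Proof.* Let $\mathcal P=\{P:P\succeq0,\ P\succeq M\}$ and $\Phi(P)=\max_{X\in\mathcal X}\langle P,X\rangle$. Fix $X\in\mathcal X$, and let $Y=X+sI$ with $s>0$. The matrix

$$P_s=Y^{-1/2}\,(Y^{1/2}MY^{1/2})_+\,Y^{-1/2}$$

lies in $\mathcal P$, and $\langle P_s,X\rangle\le\langle P_s,Y\rangle=\operatorname{tr}[(Y^{1/2}MY^{1/2})_+]$. Letting $s\to0$ and using Lemma 3, we obtain $\inf_{P\in\mathcal P}\langle P,X\rangle\le\sqrt{2d}\,U$. Both sets are convex and $\mathcal X$ is compact, so the minimax theorem gives $\inf_{\mathcal P}\Phi\le\sqrt{2d}\,U$.

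The second-moment matrix of a uniformly random $k$-set lies in $\mathcal X$ and has least eigenvalue $\frac{k(n-k)}{n(n-1)}\ge\frac1n$. Thus $\operatorname{tr}P\le n\Phi(P)$ on $\mathcal P$. Minimizing $\Phi$ is therefore a convex program over a polynomially bounded region, and $\Phi$ and its subgradients are computed by semidefinite programming.

Let $P$ be a minimizer plus $I/4$, and let $\beta=\Phi(P)$. Then $P\succ0$ and $\beta\le\sqrt{2d}\,U+k/4\le2\sqrt d\,U$. Define

$$Q=P^{1/2}\,(P^{-1/2}MP^{-1/2})_+\,P^{1/2}.$$

This matrix is positive semidefinite of rank at most $d$. Since $P^{-1/2}MP^{-1/2}\preceq I$, we have $M\preceq Q\preceq P$. Factor $Q=R^TR$. As $yy^T\in\mathcal X$, we get $\|Ry\|^2\le y^TPy\le\beta$. ∎

*Proof of Theorem 2.* Let $\rho^2=\epsilon\beta/(2\sqrt d)$, so that $\rho^2\le\epsilon U$. List the points $c$ of the lattice $(2\rho/\sqrt d)\mathbb Z^d$ with $\|c\|\le\sqrt\beta+\rho$. Their lattice cubes lie in a ball of radius $3\sqrt\beta$, which has volume $O(\sqrt{\beta/d})^d$. Hence there are at most $(C\sqrt d/\epsilon)^{d/2}$ of them, and they can be listed coordinate by coordinate.

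For each $c$, maximize

$$f_c(x)=x^TMx-\|Rx-c\|^2$$

over $K$. This function is concave because $M\preceq R^TR$. Round each maximizer by Lemma 1, and return the densest set.

Let $y$ indicate an optimal set. Some listed $c$ is within $\rho$ of $Ry$. Its maximizer $x$ satisfies

$$x^TAx\ge f_c(x)\ge f_c(y)\ge k(\delta_{OPT}-\lambda)-\epsilon U.$$

Since $\|x\|^2\ge k^2/n$, Lemma 1 gives the claimed density. ∎

### A.3 The integrality gap

We use two published estimates.

* [Tro08] Let $B$ be symmetric of order $\nu\ge2$, and keep each index independently with probability $q$. The expected spectral norm of the resulting principal submatrix is
$$O\Big(\log\nu\cdot\max_{i,j}|B_{ij}|+\sqrt{q\log\nu}\cdot\max_j\|Be_j\|+q\|B\|\Big). \tag{8}$$
* (Matrix Bernstein, [Tro12].) A symmetric $n\times n$ matrix whose upper entries are independent, centered and bounded by one has norm $O(\sqrt{n\log n})$ with probability $1-o(1)$.

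Let $h$ be a large multiple of $8$, and set $\kappa=2^{h/8}$ and $q=2^{-3h/2}$. Let $B$ be the adjacency matrix of the graph on $\mathbb F_2^{h\times h}$ in which two matrices are adjacent when their sum has rank one. This graph has degree $\Delta=(2^h-1)^2$.

For any matrix $c$ and independent uniform $u,v\in\mathbb F_2^h$,

$$\mathbb E\,(-1)^{u^Tcv}=2^{-\operatorname{rank}c}. \tag{9}$$

The graph is a Cayley graph, so its eigenvalues are

$$\sum_{u\ne0,\,v\ne0}(-1)^{u^Tcv}=2^{2h-\operatorname{rank}c}-2^{h+1}+1\ \ge\ -2^h.$$

Keep each vertex independently with probability $q$. Call the induced graph $F$ and its adjacency matrix $A_F$. The next three lemmas show that the relaxation values $F$ like a $\kappa$-clique, that all $\kappa$-sets of $F$ are sparse, and that $A_F$ is entrywise close to low rank.

**Lemma 8.** *With probability $1-o(1)$, the relaxation of $(F,\kappa)$ has a feasible point $X_0$ with $\langle A_F,X_0\rangle=\kappa(\kappa-1)$.*

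*Proof.* By Chernoff and union bounds, with probability $1-o(1)$ the graph $F$ is nonempty and has minimum degree at least $q\Delta/2\ge2^{h/2}/4$.

Write $B=B_1+B_2$, where $B_1$ is the spectral part of $B$ with eigenvalues above $2^{7h/4}$. Then $0\preceq B_1\preceq2^{-7h/4}B^2$. The diagonal entries of $B^2$ equal $\Delta$, so all entries of $B_1$ have magnitude at most $2^{h/4}$. Consequently, the entries of $B_2$ have magnitude at most $2^{h/4}+1$. Its columns have norm at most $2^h$, since $B_2^2\preceq B^2$, and $\|B_2\|\le2^{7h/4}$.

By (8), the restriction of $B_2$ to $F$ has expected norm $O(h^22^{h/4})$. Since $B_1\succeq0$, Markov's inequality gives $A_F\succeq-h^32^{h/4}I$ with probability $1-o(1)$.

Let $D$ be the diagonal degree matrix of $F$, and put

$$X_0=\frac{\kappa}{\operatorname{tr}D}\big(D+(\kappa-1)A_F\big).$$

For large $h$, every degree exceeds $\kappa h^32^{h/4}$. Hence $X_0\succeq0$ and $0\le(X_0)_{ij}\le(X_0)_{ii}$. The trace, row sums and objective value follow by substitution. ∎

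**Lemma 9.** *With probability $1-o(1)$, every $\kappa$-set of $F$ has density at most $2h^2$.*

*Proof.* First, two distinct matrices $a,a'$ have at most $2^{h+1}$ common neighbors. Indeed, a common neighbor $a+uv^T$ gives a decomposition $a+a'=uv^T+u'v'^T$. If $a+a'$ has rank two, then $u$ and $v$ lie in its column and row spaces, which leaves at most nine choices. If it has rank one, then $u=u'$ or $v=v'$, and the shared vector is determined by $a+a'$.

A $\kappa$-set of density above $2h^2$ contains a subgraph of minimum degree at least $h^2$, say on $s\le\kappa$ vertices. We count such vertex sets in the full graph. Given one, mark each of its vertices with probability $1/(100h)$. Then also mark every vertex that has fewer than two marked neighbors; this happens to a given vertex with probability $e^{-\Omega(h)}$. So there is a marking of at most $s/(50h)$ vertices in which every unmarked vertex has two marked neighbors.

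There are at most $s\,2^{hs/50}$ choices for the marked set. Given that set, each other vertex has at most $\kappa^22^{h+1}$ choices. The expected number of such sets that survive in $F$ is therefore at most

$$\sum_{s\ge1}s\,\big(2^{h/50}\kappa^22^{h+1}q\big)^s=\sum_{s\ge1}s\,\big(2^{1-0.23h}\big)^s=o(1).\qquad∎$$

Fix an $F$ that satisfies both lemmas. Let $J$ denote an all-ones matrix.

**Lemma 10.** *For some $d=\kappa^{2+o(1)}$, there is a symmetric matrix $W$ of rank at most $d$ such that, entrywise,*

$$\tfrac12A_F\le W\le\tfrac12A_F+\tfrac2\kappa J.$$

*Proof.* Let $\ell=\lceil\sqrt h\rceil$ and

$$f(s)=\prod_{j\in\{0,2,3,\dots,\ell\}}\frac{s-2^{-j}}{1/2-2^{-j}}.$$

Then $f(1/2)=1$, and $f(2^{-j})=0$ for $j=0,2,\dots,\ell$. For $0\le s\le2^{-\ell}$ and large $h$,

$$|f(s)|\le4^\ell\,2^{-\ell(\ell+1)/2}\le1/\kappa.$$

So the matrix $B'$ with entries $B'_{aa'}=f(2^{-\operatorname{rank}(a+a')})$ is entrywise within $1/\kappa$ of $B$.

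The absolute values of the coefficients of each factor of $f$ sum to at most $5$. Hence those of $f$ sum to some $\gamma\le5^\ell$. By (9),

$$2^{-j\operatorname{rank}(a+a')}=\mathbb E[\chi(a)\chi(a')],\qquad\text{where }\chi(a)=\prod_{i=1}^j(-1)^{u_i^Tav_i}$$

and the $u_i,v_i$ are independent and uniform. Choosing $j$ in proportion to the magnitude of the $j$-th coefficient of $f$ expresses $B'$ as the expectation of a random matrix $\pm\gamma\chi\chi^T$.

Take $d=\lceil C\,25^\ell\kappa^2h^2\rceil=\kappa^{2+o(1)}$. By Hoeffding's inequality and a union bound over the $2^{2h^2}$ entries, some average $B''$ of $d-1$ such rank-one matrices is entrywise within $1/\kappa$ of $B'$. Let $W$ be the restriction of $\frac12B''+\frac1\kappa J$ to $F$. ∎

*Proof of the lower bound in Theorem 3.* The entries of $W$ lie in $[0,1]$. Replace each vertex of $F$ by $b$ copies. Join two distinct copies of $a$ and $a'$ (possibly with $a=a'$) independently with probability $W_{aa'}$. Call the resulting graph $G$, and set $k=\kappa b$.

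For $b$ large in terms of $h$, we have $n>d$, and matrix Bernstein gives an outcome with

$$\|A-W\otimes J_b\|\le O(\sqrt{n\log n})+1\le b.$$

Since $W\otimes J_b$ has rank at most $d$, it follows that $\lambda_{d+1}^+\le b$.

Consider a $k$-set with indicator $y$, and let $x_a$ be the fraction of the copies of $a$ that it contains. Then $0\le x_a\le1$ and $\sum_ax_a=\kappa$. Lemmas 1 and 9 give $x^TA_Fx\le\kappa(2h^2+1)$. Therefore

$$y^TAy\le b^2x^TWx+bk\le b^2\kappa(h^2+4),$$

and $\delta_{OPT}\le b(h^2+4)$.

On the other hand, $X_0\otimes J_b$ is feasible for $(G,k)$. Its value is at least

$$b^2\langle W,X_0\rangle-bk\ \ge\ b^2\kappa(\kappa-3)/2.$$

Thus $\delta_{SDP}\ge b(\kappa-3)/2$, and

$$\frac{\delta_{SDP}}{\delta_{OPT}+1+\lambda_{d+1}^+}\ \ge\ \frac{\kappa-3}{2(h^2+6)}\ =\ d^{1/2-o(1)}.\qquad∎$$
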